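# Divergence of the PFNN Method with Optimal Shallow Sine Networks for Band-Limited Data on a Class of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-free neural network (PFNN) method of Sheng and Yang fits the Dirichlet data by least squares with one network and minimizes the energy with a second one. We show that its convergence theorem fails for sine networks with one hidden layer, even when the boundary loss is integrated and minimized exactly. The construction covers a class of polytopes that includes boxes in every dimension $d\ge2$, Koch polygons, and triangulated polyhedra in general position, with Dirichlet data on the whole boundary. The data are band-limited and the optimal boundary loss decays at any prescribed rate. Yet, along a sequence of widths, the approximate solutions grow faster than any prescribed rate in $W^{1,p}$ for all $p>1$ and in $H^s$ for all $s>1/2$. The same divergence occurs for Baire-generic smooth data. Two convergence results, for smooth data and with the second width sent to infinity first, complement the example. For the Dirichlet problem of the Laplace equation, the method converges in $H^{1/2}$. For the $p$-Laplace equation, it converges in $W^{1,p}$ if the Dirichlet boundary consists of disjoint parallel facets.

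**Keywords:** Neural network; Penalty-free method; Boundary-value problem; Best approximation; Aliasing

## 1. Introduction

Neural networks provide meshfree trial functions for partial differential equations, but they do not naturally satisfy essential boundary conditions. One remedy is a boundary penalty, as in the Deep Ritz method [1]. Another is to write the trial function as a lifting of the boundary data plus a term that vanishes on the boundary [2]. On a complex geometry, the lifting can itself be a trained network [3]. The PFNN method of Sheng and Yang [4] combines such a lifting with energy minimization, and its successor [5] keeps the same two stages. Both papers use sinusoidal activations in their experiments.

Theorem 1 of [4] asserts that PFNN converges in $W^{1,p}(\Omega)$ when both stages are solved exactly over shallow networks of growing width. The first stage measures the boundary error only in $L^2$, and this norm is known to be too weak to certify a small energy error [6, 7, 8]. That observation does not decide whether the method converges, because it does not identify the network selected by the minimization. For a linear trial space with good approximation properties and a polynomial inverse inequality, the least-squares fit of smooth data also converges in stronger norms. One might therefore expect smoothness of the data to justify the theorem.

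In this work, we show that no amount of smoothness suffices. On the polytopes specified in Section 2, we construct a sine series with frequencies in the unit ball and arbitrarily fast decaying amplitudes. For infinitely many widths, its best approximations by shallow sine networks exist, and every extension of them into the domain has arbitrarily large energy. No second network or length factor can remove this error. The cause is aliasing. A neuron that oscillates rapidly in the direction normal to one facet looks smooth on that facet, and the least-squares criterion can prefer it to every slowly varying neuron. We also prove two convergence results for smooth data. They show that the Sobolev exponent $1/2$ is sharp and that the theorem cannot be extended to flat Dirichlet boundaries.

Section 2 describes the method and the geometric conditions. Section 3 contains the theorems and their proofs. Section 4 compares them with earlier results, Section 5 gives examples of domains, and Section 6 concludes.

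## 2. The PFNN method with sine networks

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. The Dirichlet boundary $\Gamma\subset\partial\Omega$ is a finite union of compact convex $(d-1)$-dimensional polytopes with disjoint relative interiors. We call these *facets*, and their $(d-2)$-dimensional faces *ridges*. The surface measure is normalized by $|\Gamma|=1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Gamma)$, unless a subscript indicates otherwise.

As a model problem from the class in [4], let $1<p<\infty$ and let $u$ minimize

$$I[v]=\frac1p\int_\Omega|\nabla v|^p\qquad\text{subject to } v=\varphi\text{ on }\Gamma .$$

Denote by $\mathcal F^n$ the set of sums of $n$ neurons $a\sin(w\cdot X+b)$ with unrestricted real parameters. We write a neuron as

$$\sigma_{c,w}(X)=\operatorname{Re}\big(ce^{iw\cdot X}\big),\qquad c\in\mathbb C,\ w\in\mathbb R^d .$$

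It is unchanged by the *flip* $(c,w)\mapsto(\bar c,-w)$. Let the length factor $\ell\ge0$ be Lipschitz on $\overline\Omega$ and vanish exactly on $\Gamma$. The first stage computes

$$g^n\in\operatorname*{arg\,min}_{g\in\mathcal F^n}\|\varphi-g\|. \tag{1}$$

The second stage computes a minimizer $u^{n,n_2}$ of $I$ over $g^n+\ell\,\mathcal F^{n_2}$, for which we allow a tolerance $1/n_2$. In particular, $u^{n,n_2}=g^n$ on $\Gamma$.

Write $X=(x,y)$ and $w=(\xi,\eta)$ in $\mathbb R^{d-1}\times\mathbb R$. A facet or ridge is *horizontal* if the height $y$ is constant on it. The other facets are *lateral*. A *fold point* is a point near which $\Gamma$ consists of exactly two facets, one horizontal and one lateral, forming two half-hyperplanes whose common edge contains the point. The divergence theorem assumes that the following conditions hold after a similarity transformation.

- **(G1)** The origin is a fold point, and there is another fold point $(x_1,y_1)$ with $x_1\ne0$.
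- **(G2)** Either (a) all horizontal ridges have height $0$, or (b) the heights of the horizontal facets are integers with greatest common divisor $1$, and all horizontal ridges have heights in $\frac12\mathbb Z$.
- **(G3)** Every family of mutually parallel lateral facets has total measure less than $3/4$.

The boundary of the unit square is the simplest example.

## 3. Theoretical analysis of the PFNN method

In Sections 3.1–3.3 we assume (G1)–(G3) and use the corresponding coordinates. A similarity preserves $\mathcal F^n$ and only rescales frequency bounds. We fix $\varrho>0$ to correspond to the bound $1$ in the original coordinates, and let $\mathcal N$ be the linear space of finite networks with all $|w_j|<\varrho$.

Let $\Gamma_0$ and $\Gamma_1$ be the unions of the horizontal and of the lateral facets. Let $F_0\subset\Gamma_0$ and $F_1\subset\Gamma_1$ be the facets at the origin. For a facet $F$, let $\pi_F$ be the orthogonal projection onto its tangent space. With $\hat v(w)=\int_\Gamma ve^{iw\cdot X}$, we have

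$$\|\sigma_{c,w}\|^2=\tfrac12|c|^2+\tfrac12\operatorname{Re}\big(c^2\hat1(2w)\big),\qquad \langle v,\sigma_{c,w}\rangle=\operatorname{Re}\big(c\hat v(w)\big). \tag{2}$$

One integration by parts gives

$$\Big|\int_Fve^{iw\cdot X}\Big|\le \frac{C\|v\|_{C^1(F)}}{|\pi_Fw|}. \tag{3}$$

### 3.1. Auxiliary lemmas

**Lemma 1.** *Given a facet $F$, an integer $m$ and $\lambda>0$, there is $C$ such that $\|v\|_{C^1(F)}\le C\|v\|_{L^2(F)}$ for all $v=\sum_{j=1}^mc_je^{iw_j\cdot X}$ with $|\pi_Fw_j|\le\lambda$.*

*Proof.* Use Cartesian coordinates on $F$, and let $\omega_{jl}$ be the components of $\pi_Fw_j$. Then $v$ belongs to the tensor product over $l$ of the kernels of $\prod_j(\partial_l-i\omega_{jl})$. Products of the solutions with standard initial values form a basis of this space. The basis is linearly independent on $F$ and depends continuously in $C^1(F)$ on the $\omega_{jl}$, which range over a compact set. $\square$

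Call $g_0=\sum_{k=1}^n\sigma_{c_k,w_k}$ *regular* if the $2n$ numbers $c_k,\bar c_k$ are distinct and, for each $F\in\{F_0,F_1\}$, the $2n$ vectors $\pm\pi_Fw_k$ are distinct. Regular parameters are dense. Let $T\subset L^2(\Gamma)$ be the span of the derivatives of $g_0$ with respect to its parameters, and let $P$ be the orthogonal projection onto $T$.

**Lemma 2.** *For regular $g_0\in\mathcal F^n$ there are $C,t_0>0$ and $\lambda_0>\max_k|w_k|$ with the following properties.*

*(a) If $G\in\mathcal F^n$ and $\|G-g_0\|\le t_0$, then, up to permutations and flips, the parameters of $G$ lie within $C\|G-g_0\|$ of those of $g_0$.*

*(b) Given $\varepsilon>0$, for all such $G$ and all sufficiently small $f\in L^2(\Gamma)$,*
$$\|g_0+f-G\|^2\ge\|f\|^2-(1+\varepsilon)\|Pf\|^2 .$$

*(c) If $g=G+\sigma_{c,w}$ with $G\in\mathcal F^n$, $|w|\ge\lambda_0$ and $\|g-g_0\|\le t_0$, then $|c|\le C\|g-g_0\|$.*

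*Proof.* We begin with a version of Prony's annihilation argument. Let $F\in\{F_0,F_1\}$, and let networks $g_m$ of fixed width converge to $g_0$ in $L^2(F)$. List their signed projected frequencies as $\omega_{m,j}$, and pass to a subsequence along which each converges or tends to infinity. We claim that every $\omega=\pm\pi_Fw_k$ is among the limits. Otherwise the operators

$$\prod_j\Big(1+i\,\frac{\omega_{m,j}-\omega}{|\omega_{m,j}-\omega|^2}\cdot(\nabla_F-i\omega)\Big)$$

have convergent coefficients, annihilate $g_m$ on $F$, and fix $e^{i\omega\cdot X}$. Their limit then annihilates $g_0$ and fixes one of its nonzero terms. This contradicts the linear independence of distinct exponentials.

(a) Let $G_m\in\mathcal F^n$ converge to $g_0$. On each of $F_0,F_1$, the claim matches the $2n$ signed frequencies of $G_m$ bijectively with those of $g_0$, along a subsequence. Both facets contain the origin, so $e^{iw\cdot X}=e^{i\pi_Fw\cdot X}$ on them. By linear independence, the coefficients of $G_m$ converge to the matched numbers $c_k$ or $\bar c_k$. These numbers are distinct, so the two matchings agree. Since $\pi_{F_0}w$ and $\pi_{F_1}w$ determine $w$, the parameters converge up to permutations and flips.

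It remains to check that the derivative of the parametrization is injective. If
$$\sum_k\operatorname{Re}\big((\dot c_k+ic_k\dot w_k\cdot X)e^{iw_k\cdot X}\big)=0\quad\text{on }F_0\cup F_1,$$
then every affine factor vanishes on both hyperplanes. Hence $\dot c_k=0$ and $\dot w_k=0$.

(b) Put $Z=G-g_0$. By (a) and Taylor's formula, $\|Z-PZ\|\le C\|Z\|^2$. Thus
$$\|f-Z\|^2\ge\|f\|^2-2\|Pf\|\|Z\|+(1-2C\|f\|)\|Z\|^2 .$$
Minimizing the right side over $\|Z\|$ gives the assertion.

(c) If (c) fails, there are $g_m=G_m+\sigma_m\to g_0$ whose last neurons $\sigma_m=\sigma_{c^m,w^m}$ satisfy $|w^m|\to\infty$ and $|c^m|>m\|g_m-g_0\|$. Along a subsequence, $|\pi_Fw^m|\to\infty$ for some $F\in\{F_0,F_1\}$. By the claim, all projected frequencies of $G_m$ then converge. Lemma 1 and (3) give
$$|\langle G_m-g_0,\sigma_m\rangle_F|\le o(1)\,|c^m|\,\|G_m-g_0\|_F,\qquad \|\sigma_m\|_F^2=\big(\tfrac12|F|+o(1)\big)|c^m|^2 .$$
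Therefore $\|g_m-g_0\|^2\ge(\frac12|F|-o(1))|c^m|^2$, a contradiction. $\square$

Let $Y$ be the space of $v\in L^2(\Gamma)$ that agree on $\Gamma_1$ with a smooth function on $\mathbb R^d$, with norm
$$\|v\|_Y=\|v\|+\max_{F\text{ lateral}}\|v\|_{C^2(F)}.$$
Its subspace $Y_0$ of functions vanishing near all ridges is dense in $L^2(\Gamma)$.

**Lemma 3.** *(a) $\mathcal N$ is dense in $C^\infty(\overline\Omega)$ and in $Y$.*

*(b) For $v\in Y$, bounded $(c,\xi)$ and $|\eta|\ge1$,*
$$\langle v,\sigma_{c,w}\rangle_{\Gamma_1}=\frac{B(v;c,w)}{\eta}+O\Big(\frac{\|v\|_Y}{\eta^{2}}\Big),\qquad B(v;c,w)=\sum_{F,R}\kappa_{F,R}\int_Rv|_F\,\operatorname{Im}\big(ce^{iw\cdot X}\big).$$
*The sum runs over the lateral facets $F$ and their horizontal ridges $R$, and the $\kappa_{F,R}$ are nonzero real constants.*

*Proof.* (a) Monomials are multiples of derivatives of $e^{iw\cdot X}$ at $w=0$, and hence $C^\infty$ limits of finite differences in $\mathcal N$. Polynomials are dense in $C^\infty(\overline\Omega)$. An element of $Y$ differs from a smooth function by an element of $L^2(\Gamma_0)$, which can be approximated by smooth functions vanishing near $\Gamma_1$.

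(b) On a lateral facet put $\tau=\nabla_Fy/|\nabla_Fy|^2$ and $V=ve^{i\xi\cdot x}$. With $\nu$ the outer conormal,
$$i\eta\int_FVe^{i\eta y}=\int_{\partial F}(\tau\cdot\nu)Ve^{i\eta y}-\int_F(\partial_\tau V)e^{i\eta y}.$$
A second integration by parts bounds the last integral, and the integrals over non-horizontal ridges, by $C\|v\|_Y/|\eta|$. On a horizontal ridge, $\nu$ is parallel to $\tau$. $\square$

We also use the following classical fact of Singer–Yamabe type.

**(F)** *Let $Z$ be a dense affine subspace of a normed space, and let $\Phi$ be a continuous linear map of finite rank. Then every $v$ is a limit of points $v'\in Z$ with $\Phi v'=\Phi v$.*

Indeed, $\Phi$ has its full range on the direction space of $Z$, so any approximation can be corrected with a fixed linear right inverse.

### 3.2. Data that force a high frequency

The next lemma is the core of the construction. At $h=0$, the optimal new neuron has infinite vertical frequency. A small $h>0$ makes this frequency finite but at least $1/(2h)$.

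**Lemma 4.** *Let $g_0\in\mathcal F^n$ be regular. There are $\psi,\phi\in\mathcal N$, $\xi_0\in\mathbb R^{d-1}$, $\lambda\ge\lambda_0$, $J_*<0$ and $\varepsilon,\gamma,h_0>0$ such that the following holds. For $0<h\le h_0$ put $\psi_h=\psi+h\phi$ and*
$$J(\sigma)=\|\sigma\|^2-2\langle\psi_h,\sigma\rangle-(1+\varepsilon)\|P(\psi_h-\sigma)\|^2 .$$

*(a) If $v\in\mathcal F^{2n+1}$ has all frequencies bounded by $\lambda$, then $\|v\|^2-2\langle\psi_h,v\rangle>J_*$.*

*(b) Some neuron $\sigma$ satisfies $\|\sigma\|^2-2\langle\psi_h,\sigma\rangle<J_*$.*

*(c) If $|w|\ge\lambda$ and $J(\sigma_{c,w})\le J_*$, then $\eta\ne0$ and, possibly after a flip,*
$$J(\sigma_{c,w})\ge J_*+\gamma\big(|c-1|^2+|\xi-\xi_0|^2\big)+\frac1{\eta^2}-\frac{2h}\eta . \tag{4}$$

*Proof.* We choose parameters in the order $\varepsilon,\lambda,\xi_0,\eta_0,\delta$. The number $\varepsilon$ is small depending only on $\Gamma$. Each of $\lambda$, $|\xi_0|$, $\eta_0$, $1/\delta$ is large depending on $g_0$ and the earlier parameters. In particular, $|\xi_0|\ge2\lambda$ and $\eta_0\ge|\xi_0|+\lambda$. We also require $\sin(\xi_0\cdot x_1)\ne0$.

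In this proof, $C$ and $\gamma$ depend only on $\Gamma$. Constants $K$ may depend on $g_0,\varepsilon,\lambda,\xi_0$, but not on $\eta_0,\delta,h$.

**Step 1: the size of a fast neuron.** Let $1-\mu_0$ be the largest measure of a family of mutually parallel facets, and let $1-\mu_1$ be the same maximum over lateral facets. There is $\beta\in(0,1)$ with
$$\beta^2<\mu_1,\qquad(1-\beta)^2<\mu_0. \tag{5}$$
If $|\Gamma_0|<3/4$, take $\beta=1/2$ and use (G3). Otherwise take $\beta=|\Gamma_0|$, so that $\mu_1\ge\beta$ and $\mu_0=1-\beta$.

For large $\lambda$, every $\sigma=\sigma_{c,w}$ satisfies
$$\|\sigma\|^2-\|P\sigma\|^2\ge\begin{cases}\frac12(\mu_0-\varepsilon)|c|^2,&|w|\ge\lambda,\\[2pt] \frac12(\mu_1-\varepsilon)|c|^2,&|\xi|\ge\lambda.\end{cases} \tag{6}$$
To see this, let $|c|=1$ and $|w|\to\infty$ along a sequence on which each $\pi_Fw$ is bounded or tends to infinity. The facets with bounded $\pi_Fw$ are mutually parallel, and they are lateral if $|\xi|\to\infty$. Let $U$ be the union of the other facets. By (3), $\sigma1_U\rightharpoonup0$ and $\|\sigma1_U\|^2\to|U|/2$. Since $P$ has finite rank, $\|P\sigma\|\le\|\sigma1_{\Gamma\setminus U}\|+o(1)$, and (6) follows.

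Put $A(w)=|\Gamma_0|^{-1}\int_{\Gamma_0}e^{iw\cdot X}$. Then $|A|\le1$, and by (3) we may assume that $|A(w)|\le\varepsilon$ for $|\xi|\ge\lambda$.

**Step 2: a dipole at the fold.** The function $z(\omega)=(1-i\omega)^{-1}$, $\omega\in\mathbb R$, satisfies $\operatorname{Re}z=|z|^2$. Its values therefore lie on a circle of diameter $1$. Choose a real $\rho\in C_c^\infty([0,\infty))$ with integral $1$ such that $\hat\rho(\omega)=\int_0^\infty\rho(r)e^{i\omega r}dr$ satisfies
$$|\hat\rho(\omega)-z(\omega)|\le\varepsilon|z(\omega)|^2 .$$
It suffices to cut off $e^{-r}$ far out and restore the integral with a small bump. Then $\rho-e^{-r}$ vanishes near $0$ and is small in $W^{2,1}$.

Near the origin, $F_l=E+[0,\infty)\tau_l$ for $l=0,1$, where $E$ is the common edge and $\tau_l\perp E$ is a unit vector. Both $E$ and $\tau_0$ are horizontal, while $\tau_1$ is not. Fix an even $\chi\in C_c^\infty(E)$ with $\chi\ge0$ and integral $1$; for $d=2$ this factor is omitted.

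Let $D_l$ be the function on $F_l$ that is proportional to $\chi(x'/\delta)\rho(r/\delta)$ at $x'+r\tau_l$ and has integral $1$. Extend it by zero and put $D=D_0-D_1\in Y$. Then
$$\hat D_l(w)=\hat\chi(\delta\pi_Ew)\,\hat\rho(\delta w\cdot\tau_l),\qquad|\hat D|\le1+2\varepsilon,\qquad|\langle D,v\rangle|\le K\delta\max_F\|v\|_{C^1(F)}, \tag{7}$$
where the last bound holds for restrictions of smooth functions $v$.

**Step 3: exact tuning.** Put $\sigma_*=\cos(\xi_0\cdot x)1_{\Gamma_0}$. We seek $\psi\in\mathcal N$ of the form
$$\psi=\frac\beta{|\Gamma_0|}\sigma_*+\frac{1-\beta}2D+q \tag{8}$$
such that
$$\begin{aligned}&\psi-\sigma_*\perp T,\\ &\psi-\sigma_*\perp l(X)\sin(\xi_0\cdot x)1_{\Gamma_0}\quad\text{for every affine }l,\\ &\langle\psi-\sigma_*,\sigma_*\rangle=\tfrac12|\Gamma_1| .\end{aligned} \tag{9}$$
With $B_k(v)=B(v;1,(\xi_0,2\pi k))$, we also require
$$B_0(q)=B_1(q)=b_*:=\tfrac18B(1;1,(2\xi_0,0)). \tag{10}$$

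Let $\Pi$ be the orthogonal projection onto the span of the test functions in (9). Use fixed orthonormal bases for $T$ and for the affine functions on $\Gamma_0$. By (3), the Gram matrix of the resulting test functions tends to an invertible diagonal matrix as $|\xi_0|\to\infty$. So (9) is equivalent to $\Pi q=\zeta_\delta$ for a unique $\zeta_\delta$.

As $\delta\to0$, the pairing of $D$ with $\sigma_*$ tends to $1$, and its pairings with the other test functions tend to $0$. Hence $\zeta_\delta$ has a limit $\zeta_0$. For $q=0$ and in this limit, the defects in (9) tend to zero as $|\xi_0|\to\infty$, by (3). For the last equation this is the identity $\frac\beta2+\frac{1-\beta}2-\frac12|\Gamma_0|=\frac12|\Gamma_1|$. We may thus assume $\|\zeta_0\|<\varepsilon$.

The fold point $(x_1,y_1)$ has integer height, and $\sin(\xi_0\cdot x_1)\neq0$. A suitable smooth bump $v_0$ at that point therefore has $B_0(v_0)=B_1(v_0)=1$. Both functionals vanish on $Y_0$. Applying (F) to $b_*v_0+Y_0\subset L^2(\Gamma)$ gives $q^\circ\in Y$ satisfying (10), with $\Pi q^\circ=\zeta_0$ and $\|q^\circ\|<\varepsilon$. It does not depend on $\delta$.

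Next, add to $q^\circ$ the image of $\zeta_\delta-\zeta_0$ under a fixed right inverse of $\Pi|_{Y_0}$. This correction tends to zero in $Y$ with $\delta$, and it yields an element (8) of $Y$ satisfying (9) and (10). Finally, (F) and Lemma 3(a) replace that element by an arbitrarily close $\psi\in\mathcal N$ with the same values of $\Pi,B_0,B_1$.

The same two applications of (F) give $\phi\in\mathcal N$ with $\Pi\phi=0$ and $B_0(\phi)=B_1(\phi)=1$. For small $h_0$, the function $\psi_h$ satisfies (9) and has the form (8) with $q_h=q+h\phi$, where
$$\|q_h\|\le\varepsilon,\qquad\|q_h\|_Y\le K,\qquad B_0(q_h)=B_1(q_h)=b_*+h. \tag{11}$$
Moreover, $P\psi_h=P\sigma_*$ has norm at most $\varepsilon$ by (3). Define
$$J_*=-\tfrac12|\Gamma_1|-\|\sigma_*\|^2,\qquad\text{so that }|J_*+\tfrac12|\le\varepsilon .$$

For $v$ as in (a), Lemma 1, (3), (7) and (11) give $|\langle\psi_h,v\rangle|\le C\varepsilon\|v\|$. Hence $\|v\|^2-2\langle\psi_h,v\rangle\ge-C\varepsilon^2>J_*$, which proves (a).

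**Step 4: excluding distant competitors.** Let $\sigma=\sigma_{c,w}$ with $|w|\ge\lambda$. After a flip, $\xi\cdot\xi_0\ge0$, so that $|\xi+\xi_0|\ge\lambda$. Then (2), (8) and (11) give
$$J(\sigma)\ge\|\sigma\|^2-\|P\sigma\|^2-|c|\big(\beta|A(\xi-\xi_0,\eta)|+(1-\beta)|\hat D(w)|\big)-C\varepsilon(1+|c|^2).$$

If $|\xi-\xi_0|\ge\lambda$, then $|A(\xi-\xi_0,\eta)|\le\varepsilon$. Using (6) and (7) and minimizing over $|c|$, we obtain
$$J(\sigma)\ge-\frac{(1-\beta)^2}{2\mu_0}-C\varepsilon .$$

If $|\xi-\xi_0|<\lambda$ and $|\eta|\le\eta_0$, then $|\xi|\ge\lambda$, and $|\hat D(w)|\le\varepsilon$ because $\delta$ is chosen after $\eta_0$. In this case
$$J(\sigma)\ge-\frac{\beta^2}{2\mu_1}-C\varepsilon .$$

By (5), both bounds exceed $J_*$. From now on, $|\xi-\xi_0|<\lambda$ and $|\eta|>\eta_0$.

**Step 5: a sum of squares.** Write $z=z(\delta w\cdot\tau_1)$. By (2) and (8),
$$\|\sigma\|^2-2\langle\psi_h,\sigma\rangle=-\tfrac12+Q+\mathcal R_0+\mathcal R_1+\mathcal R_2, \tag{12}$$
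where
$$\begin{aligned}
Q&=\tfrac12(|c|^2+1)-\operatorname{Re}\big[c\beta A(\xi-\xi_0,\eta)+c(1-\beta)(1-z)\big],\\
\mathcal R_0&=\operatorname{Re}\big[\tfrac12c^2|\Gamma_0|A(2w)-c\beta A(\xi+\xi_0,\eta)-c(1-\beta)(\hat D_0(w)-1)\big]-2\langle q_h,\sigma\rangle_{\Gamma_0},\\
\mathcal R_1&=\tfrac12\langle1,\sigma_{c^2,2w}\rangle_{\Gamma_1}-2\langle q_h,\sigma\rangle_{\Gamma_1},\\
\mathcal R_2&=(1-\beta)\operatorname{Re}\big[c(\hat D_1(w)-z)\big].
\end{aligned}$$
Since $|1-z|^2+|z|^2=1$, the main term is a sum of squares:
$$Q=\frac\beta{2|\Gamma_0|}\int_{\Gamma_0}\big|ce^{i((\xi-\xi_0)\cdot x+\eta y)}-1\big|^2+\frac{1-\beta}2\big(|\bar c-1+z|^2+|z|^2\big). \tag{13}$$

Let $\mathcal Z$ be the set of parameters $(1,\xi_0,\eta')$, with $\eta'\in\mathbb R$ in case (G2a) and $\eta'\in2\pi\mathbb Z$ in case (G2b). The corresponding neurons equal $\sigma_*$ on $\Gamma_0$. Let $\Theta$ be the distance from $(c,\xi,\eta)$ to $\mathcal Z$.

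The second term of (13) controls $|c-1|^2+|z|^2$. Together with the first term, it also controls $1-\operatorname{Re}A(\xi-\xi_0,\eta)$. This last function is periodic in $\eta$ and tends to $1$ as $|\xi-\xi_0|\to\infty$. By (G2), it vanishes exactly when $(1,w)\in\mathcal Z$, and its Hessian there is positive definite transversally to this set. Consequently, for some $\gamma>0$,
$$Q\ge2\gamma\big(|c-1|^2+|z|^2+\min\{1,\Theta^2\}\big). \tag{14}$$

By (3), (7) and (11), each $|\mathcal R_j|$ and $\|P(\sigma_*-\sigma)\|^2$ is at most $C\varepsilon(1+|c|^2)$. If $\Theta\ge1$, it follows that $J(\sigma)\ge-\frac12+\gamma>J_*$.

**Step 6: the remainders for $\Theta\le1$.** The term $\mathcal R_0$ is independent of $\eta$ in case (G2a) and $2\pi$-periodic in case (G2b). Its derivatives in $(c,w)$ up to order two are bounded by $C\varepsilon$, again by (3), (7) and (11). Furthermore,
$$-\tfrac12+Q|_{z=0}+\mathcal R_0=\tfrac12|\Gamma_1||c|^2+\|\sigma\|_{\Gamma_0}^2-2\langle\psi_h,\sigma\rangle_{\Gamma_0}.$$
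The last two conditions in (9) say that the right side is stationary on $\mathcal Z$, with value $J_*$. The function $Q|_{z=0}$ and its gradient vanish there. Taylor's formula gives
$$\big|\mathcal R_0-\tfrac12-J_*\big|\le C\varepsilon\Theta^2. \tag{15}$$

By Lemma 3(b), $\eta\mathcal R_1$ differs by at most $K/|\eta|$ from
$$\tfrac14B(1;c^2,2w)-2B(q_h;c,w).$$
This expression is $K$-Lipschitz in $(c,w)$. On $\mathcal Z$, condition (G2) gives $e^{2i\eta y}=1$ on every horizontal ridge, and $B(q_h;1,w)$ equals $B_0(q_h)$ or $B_1(q_h)$. The expression therefore equals $2b_*-2(b_*+h)=-2h$ on $\mathcal Z$. Hence
$$|\mathcal R_1+2h/\eta|\le K\Theta/|\eta|+K\eta^{-2}\le\varepsilon\Theta^2+K\eta^{-2}. \tag{16}$$

Next, $\hat D_1-z=(\hat\chi-1)z+\hat\chi\,(\hat\rho-z)$. The factor $\hat\chi(\delta\pi_Ew)$ is real and independent of $\eta$, and it lies within $\varepsilon$ of $1$. Since $\operatorname{Re}(cz)=|z|^2+\operatorname{Re}((c-1)z)$, we obtain
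$$|\mathcal R_2|\le C\varepsilon(\Theta^2+|z|^2). \tag{17}$$

Finally, for $v$ in an orthonormal basis of $T$, the gradient of $\langle v,\sigma\rangle_{\Gamma_0}$ in $(c,w)$ is $O(1/|\xi_0|)$ by (3), while $|\langle v,\sigma\rangle_{\Gamma_1}|\le K/|\eta|$. Thus
$$\|P(\sigma_*-\sigma)\|\le\varepsilon\Theta+K/|\eta|. \tag{18}$$

Combining (12) with (14)–(18) yields
$$J(\sigma)\ge J_*+\gamma\Theta^2+\gamma|z|^2-K\eta^{-2}-2h/\eta .$$
As $|w|\le2|\eta|$, we have $\eta^{-2}\le(\eta_0^{-2}+4\delta^2)|z|^2$. The constant $K$ does not depend on $\eta_0$ or $\delta$, so we can arrange $\gamma|z|^2\ge(K+1)\eta^{-2}$. This proves (c).

For (b), take $c=1$, $\xi=\xi_0$ and $\eta=2\pi k\to+\infty$, with everything else fixed. Then $\Theta=0$ and $Q=(1-\beta)|z|^2$. Since $\tau_1$ is not horizontal, $|z|^2=O(\eta^{-2})$. By (15)–(17), the quantity (12) equals $J_*-2h/\eta+O(\eta^{-2})$, which is less than $J_*$ for large $k$. $\square$

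We now pass from a single neuron to the global minimization over all parameters.

**Lemma 5.** *In the setting of Lemma 4, let $\mathcal K\subset L^1(\Gamma)$ be compact. For every sufficiently small $t>0$ there are $h\in(0,h_0]$ and an $L^2(\Gamma)$-neighborhood of $g_0+t\psi_h$ with the following property. Every $\varphi$ in the neighborhood has a best approximation in $\mathcal F^{n+1}$, and none of its best approximations has its trace in $\mathcal K$.*

*Proof.* For $g\in\mathcal F^{n+1}$ put $v=(g-g_0)/t$ and
$$\mathcal L(g)=t^{-2}\|g_0+t\psi_h-g\|^2-\|\psi_h\|^2=\|v\|^2-2\langle\psi_h,v\rangle .$$
By Lemma 4(b), there is $\theta=\theta(h)>0$ with $\inf\mathcal L<J_*-\theta$. Let $\mathcal S_h=\{g\in\mathcal F^{n+1}:\mathcal L(g)\le J_*-\theta\}$.

Take $g\in\mathcal S_h$. Since $\mathcal L(g)<0$, we have $\|g-g_0\|\le2t\|\psi_h\|$. By Lemma 4(a), $g=G+t\sigma_{c,w}$ with $G\in\mathcal F^n$ and $|w|>\lambda$. For small $t$, uniformly in $h$, Lemma 2(c) gives $|c|=O(1)$ and hence $\|G-g_0\|=O(t)$. Lemma 2(b) with $f=t(\psi_h-\sigma_{c,w})$ then gives $\mathcal L(g)\ge J(\sigma_{c,w})$. By (4), possibly after a flip,
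$$\frac1{2h}\le\eta\le\frac{2h}\theta,\qquad\gamma\big(|c-1|^2+|\xi-\xi_0|^2\big)\le h^2. \tag{19}$$
Together with Lemma 2(a), this confines the parameters of $g$ to a compact set.

The level defining $\mathcal S_h$ lies strictly above the infimum. So, for $\varphi$ close enough to $g_0+t\psi_h$, the triangle inequality puts all sufficiently accurate minimizers of $\|\varphi-g\|$ in $\mathcal S_h$. The minimum is therefore attained, and only in $\mathcal S_h$.

It remains to show that $\mathcal S_h$ misses $\mathcal K$ for small $h$, with $t$ fixed. Otherwise there are $G_h+t\sigma_h\in\mathcal S_h$ with traces in $\mathcal K$ along a sequence $h\to0$. Along a subsequence, these traces converge in $L^1(\Gamma)$, and $G_h$ converges uniformly on $\Gamma$ by Lemma 2(a). The uniformly bounded neurons $\sigma_h$ then converge in $L^2(\Gamma)$. But (19) and (3) show that $\sigma_h\rightharpoonup0$ on $\Gamma_1$ while $\|\sigma_h\|^2_{\Gamma_1}\to|\Gamma_1|/2>0$, a contradiction. $\square$

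### 3.3. The divergence theorem

**Theorem 1.** *Suppose that $\Gamma$ satisfies (G1)–(G3). Let $(\alpha_j)$ be a positive summable sequence, and let $M_n\ge1$ be any sequence. There are data*
$$\varphi(X)=\sum_{j=1}^\infty a_j\sin(w_j\cdot X+b_j),\qquad|w_j|\le1,\quad|a_j|\le\alpha_j,$$
*and an infinite set $N\subset\mathbb N$ such that the minimum in (1) is attained for every $n\in N$, and the following holds. For any minimizers $g^n$, any functions $v_n$ on $\Omega$ with trace $g^n$ on $\Gamma$, and all $p>1$ and $s>1/2$,*
$$\frac{\|v_n\|_{W^{1,p}(\Omega)}}{M_n}\to\infty,\qquad\frac{\|v_n\|_{H^s(\Omega)}}{M_n}\to\infty\qquad(n\to\infty,\ n\in N).$$
*In particular, $\inf_{n_2}\|u-u^{n,n_2}\|_{W^{1,p}(\Omega)}/M_n\to\infty$ along $N$.*

*The same conclusions hold, with $N$ depending on $\varphi$, for all $\varphi$ in a dense $G_\delta$ subset of $C^\infty(\overline\Omega)$.*

*Proof.* Let $\mathcal K_n$ be the closure in $L^1(\Gamma)$ of the traces of the balls of radius $nM_n$ in $W^{1,1+1/k}(\Omega)$ and $H^{1/2+1/k}(\Omega)$, for $1\le k\le n$. These trace maps are compact, so $\mathcal K_n$ is compact. Let $\mathcal U_n$ be the $L^2(\Gamma)$-interior of the set of data for which (1) is attained and no minimizer has its trace in $\mathcal K_n$. It suffices to find data that belong to infinitely many $\mathcal U_n$.

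We use a gliding hump. We construct networks $\varphi_k\in\mathcal N$ with $n_k$ neurons, the $j$-th having amplitude less than $\alpha_j$, and nested closed $L^2(\Gamma)$-balls $\mathcal B_k$ centered at $\varphi_k$. Start with any such network and ball.

Given $\varphi_k$, change each parameter by less than $2^{-k}$ to obtain a regular $g_0$ in the interior of $\mathcal B_k$, keeping the strict bounds on amplitudes and frequencies. Apply Lemmas 4 and 5 with $\mathcal K=\mathcal K_{n_k+1}$. The finite networks $\psi,\phi\in\mathcal N$ are fixed before $t$ is chosen. Hence, for small $t$, the network
$$\varphi_{k+1}=g_0+t\psi+th\phi$$
obeys the amplitude bounds and lies in the interior of $\mathcal B_k$. It also lies in $\mathcal U_{n_k+1}$, so we may choose $\mathcal B_{k+1}\subset\mathcal B_k\cap\mathcal U_{n_k+1}$.

The widths $n_k$ increase, and the parameters of each neuron converge. Since $\sum\alpha_j<\infty$, the $\varphi_k$ converge uniformly on $\Gamma$ to a series $\varphi$ of the stated form. It belongs to every $\mathcal B_k$, and hence to every $\mathcal U_{n_k+1}$.

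For the last assertion, regular networks with at least $m$ neurons are dense in $C^\infty(\overline\Omega)$ by Lemma 3(a). By Lemma 5, the open set of smooth data with trace in $\bigcup_{n\ge m}\mathcal U_n$ is then dense for every $m$. Baire's theorem completes the proof. $\square$

Only traces enter this argument, so it applies to every equation considered in [4] that has a solution in $W^{1,p}(\Omega)$. If a source term is allowed, the exact solution can be the band-limited function $\varphi$ itself. The optimal boundary error is at most $\sum_{j>n}\alpha_j$, which can decay as fast as desired.

Theorem 1 of [4] takes the existence of minimizers for granted. Here the boundary minimizers exist for $n\in N$, and any choice of $g^n$ at the other widths leaves the divergence intact. The step of the proof in [4] that fails is the assertion $(u-g^n)/\ell\in W^{1,p}(\Omega)$. It would force $g^n=\varphi$ on $\Gamma$.

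### 3.4. Convergence results

We need two published estimates.

**Lemma 6** (Erdélyi [9, Theorem 2.3], building on work of Kós and Denisov). *If $f(r)=\sum_{j=1}^mc_je^{i\omega_jr}$ with real $\omega_j$, then $\|f\|_{L^\infty(0,1)}\le\frac{\pi m}2\|f\|_{L^2(0,1)}$.*

**Lemma 7** (Jerison and Kenig [10, Section 5]). *On a bounded Lipschitz domain, every harmonic $v\in H^1(\Omega)$ satisfies $\|v\|_{H^{1/2}(\Omega)}\le C\|v\|_{L^2(\partial\Omega)}$.*

Call $g^n\in\mathcal F^n$ a *good fit* if $\|\varphi-g^n\|$ is within $2^{-n}$ of the infimum in (1) and the coefficients $c_j$ are optimal for the chosen frequencies. Good fits always exist, and every minimizer is one. Conditions (G1)–(G3) are no longer assumed.

**Theorem 2.** *Let $\varphi\in C^\infty(\overline\Omega)$, and use good fits $g^n$ in the model problem of Section 2. Then $u^{n,\infty}=\lim_{n_2\to\infty}u^{n,n_2}$ exists in $W^{1,p}(\Omega)$, and the following hold.*

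*(a) If $p=2$ and $\Gamma=\partial\Omega$, then for every $k$,*
$$\|u-u^{n,\infty}\|_{H^{1/2}(\Omega)}+\|u-u^{n,\infty}\|_{L^\infty(\Omega)}=O(n^{-k}).$$

*(b) If $\Gamma$ consists of pairwise disjoint parallel facets, then $u^{n,\infty}\to u$ in $W^{1,p}(\Omega)$.*

*Proof.* Smooth functions $v$ vanishing near $\Gamma$ are dense among the $W^{1,p}(\Omega)$ functions with zero trace on $\Gamma$ [11]. For such $v$, the quotient $v/\ell$ is Lipschitz and can be approximated in $W^{1,p}$ by networks. So $(u^{n,n_2})_{n_2}$ is a minimizing sequence for $I$ with boundary data $g^n$. By uniform convexity and Friedrichs' inequality, it converges to the minimizer $u^{n,\infty}$ with those data.

Write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$. Fourier partial sums of a smooth periodic extension of $\varphi$ give $S_n\in\mathcal F^n$ with $\|\varphi-S_n\|_{C^1(\overline\Omega)}=O(n^{-\infty})$. Hence $\|g^n-S_n\|=O(n^{-\infty})$.

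Every point of a facet lies in a parallelepiped inside that facet whose measure is bounded below. Applying Lemma 6 in each of its directions gives
$$\|v\|_{L^\infty(\Gamma)}\le Cn^{d-1}\|v\|,\qquad v\in\mathcal F^{2n}. \tag{20}$$
Thus $r_n=g^n-\varphi$ satisfies $\|r_n\|_{L^\infty(\Gamma)}=O(n^{-\infty})$. Part (a) follows from Lemma 7 and the maximum principle.

For (b), take the facets to be horizontal. The network $\Delta_xg^n$ has the same frequencies as $g^n$, so optimality of the coefficients gives $\langle r_n,\Delta_xg^n\rangle=0$. Put $Z_n=\|\nabla_xr_n\|_{L^\infty(\Gamma)}$. Green's formula on the facets yields
$$\|\nabla_xr_n\|^2=\langle r_n,\Delta_x\varphi\rangle+\sum_F\int_{\partial F}r_n\,\partial_\nu r_n\le O(n^{-\infty})(1+Z_n).$$
Applying (20) to $\nabla_x(g^n-S_n)$ gives $Z_n\le Cn^{d-1}\|\nabla_xr_n\|+O(n^{-\infty})$. Therefore $Z_n^2\le O(n^{-\infty})(1+Z_n)$, and $Z_n\to0$.

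The facets are convex and disjoint, so the Lipschitz norm of $r_n$ on $\Gamma$ tends to zero. Extend $r_n|_\Gamma$ to $\tilde r_n$ with $\|\tilde r_n\|_{W^{1,\infty}(\Omega)}\to0$. Since $I[u^{n,\infty}]\le I[u+\tilde r_n]$, the functions $u^{n,\infty}-\tilde r_n$ form a minimizing sequence for the original problem. They converge to $u$ in $W^{1,p}(\Omega)$, which proves (b). $\square$

For the Dirichlet problem of the Laplace equation under (G1)–(G3), the two theorems match. In the iterated limit, the method converges in $H^s(\Omega)$ for all smooth data and all good fits if and only if $s\le1/2$.

## 4. Comparison with other results

The closest earlier result known to us is due to Müller and Zeinhofer [6, Theorem 8]. On smooth domains, they show that a residual loss with an $L^2$ boundary term bounds the $H^s$ error for all trial classes and data exactly when $s\le1/2$. Tepakbong et al. [8, Example 2.3] give oscillating trial functions with vanishing loss and diverging $H^2$ error. In both works the offending functions are chosen freely and are not minimizers over a network class. Theorem 1 concerns fixed band-limited data, a standard network class, and all global minimizers at the selected widths.

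Other known pathologies have different causes. A loss evaluated at finitely many points can be overfitted or have spurious minimizers [12, 13], whereas the loss in (1) is an exact integral. Network parameters can also diverge while the represented functions converge, leaving the infimum unattained [14, 15]. In Theorem 1 the infimum is attained and the functions themselves diverge. The local analysis in Lemma 2 follows the classical treatment of exponential sums [16], and the gliding hump and Baire arguments are standard. The new ingredient is Lemma 4.

The theorems also separate PFNN from the penalty method it was designed to improve. For the Dirichlet problem of the Laplace equation, accurate minimizers of the penalized Deep Ritz energy converge in $H^1$, provided the networks are dense in $H^1$ and the penalty grows slowly enough [17]. This applies to the networks and data of Theorem 1. The penalized energy sees a boundary oscillation and suppresses it, while PFNN fixes the trace before any energy is evaluated. Fitting the first network in the trace norm, as the boundary losses of [7, 18] do, removes the obstruction.

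## 5. Examples of domains

We check the hypotheses on the kinds of geometry used in the experiments of [4].

| Domain | Dirichlet boundary | Result |
|---|---|---|
| Box, $d\ge2$ | one face, or two opposite faces | convergence, Theorem 2(b) |
| Box or Lipschitz union of grid cubes, $d\ge2$ | whole boundary | divergence, Theorem 1 |
| Koch polygon of level $L\ge3$ | whole boundary, or the half cut off by a symmetry axis | divergence, Theorem 1 |
| Simplex with $d\ge3$, or triangulated Lipschitz polyhedron in $\mathbb R^3$ with vertices in general position | whole boundary | divergence, Theorem 1 |

For a box or a union of grid cubes, declare horizontal the parallel family of faces with the largest area. Each lateral family then has measure at most $1/2$. Taking the greatest common divisor of the height differences as the unit length, and subdividing lateral faces only at integer heights, gives (G2b).

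For a Koch polygon, take one of the three side directions as horizontal. The vertices lie on equally spaced rows. Refining a horizontal side and an adjacent slanted side produces horizontal sides one or two rows apart, which gives (G2b). Refinement replaces each side by two sides in its own direction and one in each other direction. Hence no direction carries more than half of the length.

For a simplex or a polyhedron in general position, declare any facet horizontal. Its own ridges are the only horizontal ones, which gives (G2a). No two facets are parallel, and each carries at most half of the area.

In all three divergent cases, the relative boundary of a horizontal face provides the two fold points required by (G1).

## 6. Conclusion

On polytopes satisfying (G1)–(G3), the PFNN method with exactly optimal shallow sine networks can diverge arbitrarily fast along a sequence of widths, even for band-limited data. For the Dirichlet problem of the Laplace equation on these domains, $H^{1/2}$ is the strongest space $H^s$ in which the iterated limit converges for all smooth data. For the $p$-Laplace model with smooth data, energy convergence survives on flat Dirichlet boundaries.

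The results concern global minimizers. They do not predict which network a particular optimizer finds, and they do not contradict the experiments in [4]. They leave open deep networks, other activations, curved boundaries, and polytopal boundaries outside our conditions, such as a triangle or the faces of a hypercube through one vertex.

## References

[1] W. E, B. Yu, The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018) 1–12.

[2] I. E. Lagaris, A. Likas, D. I. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, IEEE Trans. Neural Netw. 9 (1998) 987–1000.

[3] J. Berg, K. Nyström, A unified deep artificial neural network approach to partial differential equations in complex geometries, Neurocomputing 317 (2018) 28–41.

[4] H. Sheng, C. Yang, PFNN: a penalty-free neural network method for solving a class of second-order boundary-value problems on complex geometries, arXiv:2004.06490.

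[5] H. Sheng, C. Yang, PFNN-2: a domain decomposed penalty-free neural network method for solving partial differential equations, arXiv:2205.00593.

[6] J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, arXiv:2105.02550.

[7] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.

[8] N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167.

[9] T. Erdélyi, Inequalities for exponential sums, arXiv:1602.02315.

[10] D. Jerison, C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal. 130 (1995) 161–219.

[11] K. Brewster, D. Mitrea, I. Mitrea, M. Mitrea, Extending Sobolev functions with partially vanishing traces from locally $(\varepsilon,\delta)$-domains and applications to mixed boundary problems, J. Funct. Anal. 266 (2014) 4314–4421.

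[12] N. Doumèche, G. Biau, C. Boyer, On the convergence of PINNs, Bernoulli 31 (2025).

[13] A. Langer, Non-uniqueness of solutions in neural variational methods, arXiv:2605.08877.

[14] E. Zuazua, The coercivity gap in neural PDE solvers: parameter escape and functional convergence, arXiv:2606.04018.

[15] D. Fernández, Singular parameters and missing limits in neural PDE solvers, arXiv:2610.06770.

[16] D. Braess, Nonlinear Approximation Theory, Springer, 1986.

[17] J. Müller, M. Zeinhofer, Error estimates for the Deep Ritz method with boundary penalty, arXiv:2103.01007.

[18] K. Choi, S. Ko, D. Kwon, Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation, arXiv:2608.24205.
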